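# The Price of Reproducible Sparse Features in PCA-Like Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression onto the top $k$ principal components of $X\in\mathbb R^{n\times d}$ is stable when $X$ has a spectral gap. Boutsidis, Drineas and Magdon-Ismail showed that $r$ of the $d$ features suffice to match this regression up to an additive error $c\,\|Y\|_2\|X-X_k\|_F/\sigma_k(X)$. We ask how much of the stability such sparse features can keep. The *list size* of a selection rule is the largest number of different feature sets that it returns under arbitrarily small perturbations of one input. For $r\le d/50$, we prove that every rule with coefficient $c$ on multiple regression problems has list size
$$\Omega\Big(\frac{kd}{r-k+1}+\frac{kd}{rc^2}\Big),$$
even if it sees the targets and has unlimited time. When $r$ is at least a large constant times $k(c^{-2}+\ln^2 2k)$, we give a deterministic rule with list size $O\big(\frac{kd}{r}(c^{-2}+\ln^2 2k)\big)$. Under both conditions on $r$, the optimal list size is therefore $\Theta(kd/(rc^2))$ for $c\le 1/\ln 2k$, and it is determined up to a factor $O(\ln^2 2k)$ for larger $c$. The lower bounds also limit the probability that two runs of any randomized algorithm, on noisy copies of the data, agree on an accurate feature set.

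## 1 Introduction

Least-squares regression approximates targets $Y\in\mathbb R^{n\times\omega}$ by $XW$, where the $d$ columns of $X\in\mathbb R^{n\times d}$ are the features. If $X$ is ill-conditioned, then a little noise can change the weights $W$ drastically. A standard remedy is to regress onto the top $k$ principal components. These involve every feature, so Boutsidis, Drineas and Magdon-Ismail [3] replaced them by $k$ *sparse eigenfeatures*, built from $r\ll d$ columns, with nearly the same in-sample error.

One reason to want few columns is that a person can read and interpret them. This is useful only if repeating the measurement has a fair chance of producing the same columns. We study how far the guarantees of [3] can be strengthened in this direction.

**Basic notation.** We write $[d]=\{1,\dots,d\}$, and $\mathbf e_i$ for a standard basis vector. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $X$. All asymptotic notation hides absolute constants only.

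**Top-$k$ PCA Regression.** An *input* is a pair $(X,Y)$ with $\sigma_k>\sigma_{k+1}$; the dimensions $n$ and $\omega$ are arbitrary. Let $X_k=U_k\Sigma_kV_k^T$ be the truncated SVD, and put
$$E=X-X_k,\qquad P=V_kV_k^T,\qquad \Delta_k=\|E\|_F/\sigma_k .$$
The diagonal entries of $P$ are the *leverage scores*. Top-$k$ PCA regression has error $\|Y-U_kU_k^TY\|_F$. Because of the spectral gap, its weights depend continuously on the input.

**Problem Formulation.** For $S\subseteq[d]$, let $\operatorname{err}(S)$ be the minimum of $\|Y-XW\|_F$ over matrices $W$ of rank at most $k$ whose nonzero rows lie in $S$. This is the error of the sparse eigenfeatures that [3] builds from the columns in $S$. Call $S$ *$c$-accurate* if
$$\operatorname{err}(S)\le\|Y-U_kU_k^TY\|_F+c\,\Delta_k\|Y\|_2 .$$
The deterministic algorithm of [3] attains a constant $c$ with $r=O(k)$ columns. The randomized one attains $c^2=36k\ln(20k)/r$ with probability $0.7$ when $r>144k\ln(20k)$.

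A *rule* is any map from inputs to sets of at most $r$ columns. It is $c$-accurate if its output is $c$-accurate on every input. The *list* of a rule at an input consists of the sets that the rule returns somewhere in every neighborhood of that input. The *list size* of the rule is the size of its largest list. Let $N(k,r,d,c)$ be the smallest list size of a $c$-accurate rule, or $\infty$ if there is no such rule. Our goal is to determine this number.

## 2 Our contributions

Our first theorem applies to all rules, including those that use $Y$ and take exponential time.

**Theorem 1** (Unavoidable Ties). *Let $1\le k\le r<d$ and $c>0$. Suppose that a $c$-accurate rule has list size $N$.*

*(a) At some input, the sets in the list together contain all $d$ features. In particular, $N\ge d/r$.*

*(b) If $k\ge2$ and $r\le d-2$, then $N>\dfrac{k(d-k)}{9(r-k+1)}$.*

*(c) If $r\le d/50$, then $N\ge10^{-5}\dfrac{kd}{rc^2}$.*

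The hard inputs are easy for PCA. They have $\sigma_1=\dots=\sigma_k=1$ and $\sigma_{k+1}\le1/2$, and top-$k$ PCA regression fits them exactly. They have several responses, with $\omega=d$ or $\omega=k$.

Parts (a) and (b) hold however large $c$ is. Part (c) says that additional columns can buy accuracy or shorter lists, but the two compete. For example, a rule with the coefficient of the randomized algorithm of [3] has list size $\Omega(d/\ln 20k)$ for every $r\le d/50$.

Randomization does not avoid these bounds. A *noisy copy* of an input is obtained by adding independent $\mathcal N(0,\eta^2)$ variables to its entries.

**Theorem 2** (Agreement of Two Runs). *Let $N_0$ be the largest of the bounds in Theorem 1 whose hypotheses hold. Fix $\eta>0$ and a randomized algorithm that returns at most $r$ columns. Run it on two independent noisy copies of an input, with $B\ge0$ random bits shared and all other randomness independent. For some input, the probability that both runs return the same set, and that this set is $c$-accurate for the noiseless input, is at most $2^B/N_0$.*

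Our third theorem shows that a variant of leverage score sampling comes close to these limits.

**Theorem 3** (Reproducible Feature Selection). *There is an absolute constant $C$ with the following property. Suppose that $Ck(c^{-2}+\ln^2 2k)\le r\le d$. Then there are a power of two*
$$M\le C\,\frac{kd}{r}\,(c^{-2}+\ln^2 2k)$$
*and maps $S_1,\dots,S_M$ from leverage scores to subsets of $[d]$ such that, for every $X$ with $\sigma_k>\sigma_{k+1}$, at least $3M/4$ indices $j$ satisfy both of the following.*

1. *$S_j(X)$ has at most $r$ elements and is $c$-accurate for every $Y$.*
2. *$S_j(X')=S_j(X)$ for every $X'$ whose projector satisfies $\|P'-P\|_2\le 1/(256d^4)$.*

*Moreover, there is a deterministic $c$-accurate rule that ignores $Y$ and has list size at most $M$.*

The maps are defined by one table of numbers that does not depend on the data. A random table works for all inputs at once with probability at least $1/2$. Given the table and the truncated SVD, the deterministic rule runs in time $O(Mndk)$.

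Theorems 1 and 3 give our main conclusion.

**Corollary 4.** *If $Ck(c^{-2}+\ln^2 2k)\le r\le d/50$, then*
$$\Omega\Big(\frac{kd}{r}\,(c^{-2}+1)\Big)\le N(k,r,d,c)\le O\Big(\frac{kd}{r}\,(c^{-2}+\ln^2 2k)\Big).$$
*If also $c\le1/\ln 2k$, then $N(k,r,d,c)=\Theta\big(kd/(rc^2)\big)$.*

Two consequences concern the randomized algorithm of [3].

- Take $c=2C\sqrt{k/r}$, which is the best possible order, and $2Ck\ln^2 2k\le r\le d/50$. The optimal list size is then $\Theta(d)$. Choosing $j$ uniformly attains this coefficient with probability $3/4$, using only $\log_2d+O(1)$ random bits.
- In the tight range of Corollary 4, consider inputs with $\sigma_k-\sigma_{k+1}\ge1/2$, and let $\eta$ be small in terms of $n$ and $d$. Then $\log_2(kd/(rc^2))\pm O(1)$ shared bits are necessary and sufficient for two runs to agree on an accurate set with probability $0.7$. Necessity is Theorem 2. For sufficiency, the runs share the index $j$.

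At the other extreme, Theorem 1(b) is tight up to a constant when $r=k$ and $c$ is large.

**Proposition 5.** *If $k\le r<d$ and $c\ge2\sqrt{kd}$, then $N(k,r,d,c)\le k(d-k)+1$.*

## 3 Connections with prior work

The trade-off between accuracy and the number of columns has been studied extensively for matrix reconstruction [2, 6, 12]. Those results concern one fixed matrix. The blocks in Section 4.3 are weighted versions of the lower-bound example of Deshpande and Vempala [6]. The error decomposition in Section 5.4 is that of [3, Lemma 4].

The closest earlier obstruction is due to Xu, Caramanis and Mannor [22]. They use duplicated features to show that algorithms which discard redundant features cannot be uniformly stable. They do not bound the number of competing feature sets. Our bounds are quantitative, need no symmetry assumption on the rule, and are matched by an algorithm in the range above.

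Replicability with shared randomness was formulated by Impagliazzo et al. [14]. List size and the number of shared bits were studied by Dixon et al. [7] and by Chase, Moran and Yehudayoff [5]. Topological lower bounds for classification and bias estimation appear in [1, 4, 5, 7]. We borrow from these papers the passage from algorithms to open covers. The general upper-bound technique in [7] is to round an estimate, which gives list size one more than the number of parameters. For a principal subspace this is $k(d-k)+1$, as in Proposition 5. Theorem 3 improves on that count by a factor of order $rc^2$ in its tight range. We know of no earlier list-size bounds for column selection.

Several tools come from elsewhere. The cup-product argument in Section 4.2 is classical, and Smale [21] used it for algorithmic lower bounds. The ratio $k(d-k)/(r-k+1)$ also arises for fixed families of rank-preserving linear maps [9]; our lists may vary with the input. Section 4.3 uses a prime-order analogue of the Borsuk–Ulam argument of [4]. Randomly shifted thresholds were used in [20] and [7]. The multiscale approximation in Section 5.3 adapts the restricted isometry proof of Haviv and Regev [13].

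## 4 Our lower bounds

### 4.1 A structural result using partitions of unity

A *test family* is a set of inputs of a fixed size, parametrized continuously by a compact metric space $K$. It comes with open sets $O_S\subseteq K$, one for each $S$ with $|S|\le r$, such that $O_S$ contains every point at which $S$ is $c$-accurate.

A *soft rule of order $N$* is a collection of continuous functions $f_S:K\to[0,1]$ that sum to one, such that $f_S$ vanishes outside $O_S$ and at most $N$ of the functions are nonzero at any point.

**Lemma 6.** *Fix a test family.*

*(i) A $c$-accurate rule with list size $N$ yields a soft rule of order $N$. For each $z$, the sets with $f_S(z)>0$ all belong to the list of a single input.*

*(ii) Let $\mu_z(S)$ be the probability that a randomized algorithm returns $S$ on a noisy copy of $z$. If every $z$ has a $c$-accurate set with $\mu_z(S)>1/(N+1)$, then there is a soft rule of order $N$.*

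*Proof.* (i) Let $S(z)$ be the output at $z$. Choose $\delta(z)>0$ so that the open ball of this radius about $z$ lies in $O_{S(z)}$, and so that every output on this ball belongs to the list at $z$. Cover $K$ by finitely many balls of radius $\delta(z)/2$, and take a subordinate partition of unity. Let $f_S$ be the sum of the functions whose ball has a center with output $S$.

Among the chosen balls containing a given point, take the largest, with center $z_0$. All the other centers are at distance less than $\delta(z_0)$ from $z_0$. Their outputs therefore belong to the list at $z_0$.

(ii) The law of the noisy copy is continuous in $z$ in total variation, so $\mu_z(S)$ is continuous. The open sets $\{z\in O_S:\mu_z(S)>1/(N+1)\}$ cover $K$, and no point lies in more than $N$ of them. Take a subordinate partition of unity. ∎

It remains to bound the order of soft rules on two test families.

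### 4.2 Ties at any accuracy

Let $K$ be the Grassmannian of rank-$k$ orthogonal projectors $P$ on $\mathbb R^d$. Fix $0<\varepsilon\le1/2$ with $c\varepsilon\sqrt d<1$, and set
$$X=P+\varepsilon(I-P),\qquad Y=P .$$
The PCA regression error is zero, $\|Y\|_2=1$, and $c\Delta_k<1$.

Let $O_S$ be the open set of projectors whose range contains no nonzero vector vanishing on $S$. If $P\notin O_S$, take a unit vector $\mathbf u$ in its range that vanishes on $S$. Then $\mathbf u^TXW=\mathbf u^TW=0$ for every $W$ supported on $S$, so $\operatorname{err}(S)\ge\|\mathbf u^TY\|_2=1$. Thus $S$ is not accurate, and we have a test family. Let $(f_S)$ be a soft rule of order $N$ on it.

*Proof of Theorem 1(a).* Put $d'=d-k+1\ge2$. For a unit vector $\mathbf v\in\mathbb R^{d'}$, let $P_{\mathbf v}$ project onto the span of $\mathbf v,\mathbf e_{d'+1},\dots,\mathbf e_d$. Let $\mathbf v_S$ be $\mathbf v$ with the entries outside $S$ set to zero. If $P_{\mathbf v}\in O_S$, then $S$ contains the last $k-1$ indices and $\mathbf v_S\ne0$. Hence
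$$\mathbf w(\mathbf v)=\sum_Sf_S(P_{\mathbf v})\,\mathbf v_S$$
satisfies $\mathbf v^T\mathbf w(\mathbf v)>0$.

The map $\mathbf v\mapsto\mathbf w(\mathbf v)/\|\mathbf w(\mathbf v)\|_2$ is therefore homotopic to the identity of the sphere, so it is onto. For some $\mathbf v$, all $d'$ entries of $\mathbf w(\mathbf v)$ are nonzero. The sets with $f_S(P_{\mathbf v})>0$ then cover $[d]$. Apply Lemma 6(i). ∎

For part (b) we use the following facts about cohomology with rational coefficients.

- Total Pontryagin classes of real vector bundles are multiplicative under direct sums, and $\mathrm p_j$ vanishes on bundles of rank less than $2j$ [17, §15].
- The cohomology ring of the Grassmannian of $2\alpha$-planes in $\mathbb R^{2\alpha+2\beta}$ is
$$\mathbb Q[\mathrm p_1,\dots,\mathrm p_\alpha,\bar{\mathrm p}_1,\dots,\bar{\mathrm p}_\beta]\big/\big(\mathrm p\,\bar{\mathrm p}=1\big),$$
where $\mathrm p$ and $\bar{\mathrm p}$ are the total Pontryagin classes of the tautological bundle and its complement. This is classical; see [19].
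- Up to grading, this is also the cohomology ring of the Grassmannian of $\alpha$-planes in $\mathbb C^{\alpha+\beta}$, with $\bar{\mathrm p}_j$ the $j$-th special Schubert class. It has a basis indexed by Young diagrams in an $\alpha\times\beta$ rectangle. By Pieri's rule, multiplication by $\bar{\mathrm p}_j$ sums over all ways of adding $j$ boxes in distinct columns [10, §9.4].

If $j\le\beta$ and $jN\le\alpha\beta$, we can fill the rectangle row by row, $j$ boxes at a time, for $N$ steps. Each step uses distinct columns. All coefficients in Pieri's rule are nonnegative, so
$$\bar{\mathrm p}_j^{\,N}\ne0\qquad\text{if } j\le\beta\text{ and } jN\le\alpha\beta. \tag{1}$$

*Proof of Theorem 1(b).* Let $\gamma$ be the tautological bundle on $K$. Put $j=\lfloor(r-k)/2\rfloor+1$ and $x=\mathrm p_j(\gamma^\perp)$. Over $O_S$, restriction to the coordinates in $S$ embeds $\gamma$ in a trivial bundle of rank $|S|\le r$. Its complement there has rank at most $r-k<2j$ and total class $\mathrm p(\gamma)^{-1}=\mathrm p(\gamma^\perp)$. So $x$ vanishes on $O_S$.

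For a nonempty collection $F$ of sets, let $A_F$ be the open set on which every $f_S$ with $S\in F$ is positive and exceeds every $f_S$ with $S\notin F$. Each $A_F$ lies in some $O_S$. Different collections of the same size give disjoint sets. Hence $x$ vanishes on $\bigcup_{|F|=m}A_F$ for each $m$. These unions, for $m=1,\dots,N$, cover $K$. A product of $N$ classes that vanish on the respective members of an open cover is zero, so $x^N=0$.

Put $\alpha=\lfloor k/2\rfloor$ and $\beta=\lfloor(d-k)/2\rfloor$. The Grassmannian of $2\alpha$-planes in $\mathbb R^{2\alpha+2\beta}$ embeds in $K$, after adding a fixed line if $k$ is odd, and $x$ restricts to $\bar{\mathrm p}_j$. Since $r\le d-2$, we have $j\le\beta$. By (1),
$$N>\frac{\alpha\beta}{j}\ge\frac{k(d-k)}{9(r-k+1)} .\qquad∎$$

### 4.3 Ties forced by accuracy

We construct inputs on which an accurate set must contain about $k/c^2$ of the nonzero columns. We then show that a soft rule of small order must use one set for many inputs whose relevant columns are disjoint.

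Assume $r\le d/50$, and put $h=\lfloor d/k\rfloor-1$. Then $kh\ge0.96\,d\ge48r$. Let $K=[0,1]^{k\times h}$ and $\varepsilon=\min\{1/2,1/(5c)\}$.

For $x\in K$, let $m_a=\sum_ix_{ai}$ be the sum of row $a$. Define a probability vector $\pi_a$ on $\{0,\dots,h\}$ by
$$\pi_{a0}=\max\{0,1-m_a\},\qquad \pi_{ai}=\frac{x_{ai}}{\max\{1,m_a\}}\quad(i\ge1).$$
Let $X$ be block diagonal with $k$ blocks, padded with zero columns to width $d$. The columns of block $a$ are
$$\sqrt{\pi_{ai}}\begin{pmatrix}1\\ \varepsilon(\mathbf e_i-\pi_a)\end{pmatrix},\qquad i=0,\dots,h .$$
Let $\mathbf u_a$ be the coordinate vector of the first row of block $a$, and put $Y=[\mathbf u_1,\dots,\mathbf u_k]$.

The first row of each block is a unit vector. It is orthogonal to the other rows, whose squared Frobenius norm is $\varepsilon^2(1-\|\pi_a\|_2^2)\le\varepsilon^2$. Consequently $\sigma_1=\dots=\sigma_k=1$, $\sigma_{k+1}\le\varepsilon$ and $\Delta_k^2\le k\varepsilon^2$. The PCA regression error is zero and $\|Y\|_2=1$. We may therefore take
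$$O_S=\{x:\operatorname{err}(S)^2<2c^2k\varepsilon^2\}.$$
This set is open because $\operatorname{err}(S)$ is an infimum of continuous functions of $x$. Put $\kappa=576c^2r/k$.

**Lemma 7.** *Let $1\le p\le h/4$. Suppose that $p$ points of $K$ have pairwise disjoint supports and the same row sums $m_a$, with $p\sum_am_a\ge kh/2$. If they all lie in one set $O_S$, then $p<\kappa$.*

*Proof.* Disjointness gives $pm_a\le h$. Hence at least $k/3$ rows have $pm_a\ge h/4$. In these rows $m_a\ge1$, so column $0$ of the block is zero.

For one of the $p$ points, $S$ contains at most $r/p$ columns indexed by its support. Fix that point, and let $T_a$ be the set of these columns in row $a$. Fewer than $k/6$ rows have $|T_a|>\tau:=6r/(pk)$. So at least $k/6$ rows have both $pm_a\ge h/4$ and $|T_a|\le\tau$. For such a row,
$$\pi_a(T_a)\le\frac{\tau}{m_a}\le\frac{24r}{kh}\le\frac12 .$$

Consider the vector supported on block $a$ with entries
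$$\begin{pmatrix}\varepsilon(1-\pi_a(T_a))\\-\mathbf 1_{T_a}\end{pmatrix}.$$
It is orthogonal to every column in $S$. The squared distance of $\mathbf u_a$ from the span of these columns is therefore at least
$$\frac{\varepsilon^2(1-\pi_a(T_a))^2}{\varepsilon^2(1-\pi_a(T_a))^2+|T_a|}\ge\frac{\varepsilon^2}{\varepsilon^2+4\tau}.$$
Summing over the rows gives $\frac k6\cdot\frac{\varepsilon^2}{\varepsilon^2+4\tau}<2c^2k\varepsilon^2$. Thus
$$1<12c^2\varepsilon^2+48c^2\tau\le\frac12+\frac{288c^2r}{pk},$$
which gives $p<\kappa$. ∎

Taking $p=1$ and the all-ones point shows that a soft rule can exist only if $\kappa>1$. In particular, $c=\Omega(\sqrt{k/r})$ is necessary.

We use Dold's theorem ([8]; [16, Theorem 6.2.6]): for a nontrivial finite group, there is no equivariant map from an $m$-connected space to a paracompact space of dimension at most $m$ on which the group acts freely.

*Proof of Theorem 1(c).* Let $(f_S)$ be a soft rule of order $N$ on this family. Since $\kappa>1$, Bertrand's postulate gives an odd prime $p$ with $\kappa\le p\le3\kappa$.

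If $p>h/4$, then $kd/(rc^2)=576d/\kappa<6912\,d/h\le7200k$. The claimed bound is then below $k/9$, so it follows from part (b), or from part (a) when $k=1$. Assume from now on that $p\le h/4$.

Let $\zeta=e^{2\pi\mathrm i/p}$ and $\nu=\lfloor kh/4\rfloor$. Let $R\subset\mathbb C$ be the union of the $p$ rays $\zeta^s[0,\infty)$, and let $\Theta$ be the open sector $0<\arg w<2\pi/p$.

Choose $kh$ complex linear functionals $\lambda_{ai}$ on $\mathbb C^\nu$ with the following property. For any $2\nu$ of them and any integers $s_{ai}$, the real functionals $\operatorname{Im}(\zeta^{-s_{ai}}\lambda_{ai})$ are linearly independent. A generic choice works, since this requires the nonvanishing of finitely many nonzero polynomials.

For each unit vector $z\in\mathbb C^\nu$, fewer than $2\nu$ of the values $\lambda_{ai}(z)$ lie in $R$. By compactness there is a $\delta>0$ such that, for every unit $z$, fewer than $2\nu$ of them are at distance less than $\delta$ from $R$. Define a continuous map from the unit sphere to $K$ by
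$$x_{ai}(z)=\min\big\{1,\ \operatorname{dist}(\lambda_{ai}(z),\mathbb C\setminus\Theta)/\delta\big\}.$$
The $p$ points $x(\zeta^sz)$ have disjoint supports. Their entries sum in total to at least $kh-2\nu\ge kh/2$.

Let $F(z)$ consist of the vector $(f_S(x(z)))_S$ and the $k$ row sums of $x(z)$. It takes values in a polyhedron $Q$ of dimension at most $N-1+k$, namely the $(N-1)$-skeleton of a simplex times a cube. If $F$ were constant on an orbit $\{\zeta^sz\}$, then the $p$ points would have equal row sums and lie in a common $O_S$. Lemma 7 excludes this, because $p\ge\kappa$.

Hence $z\mapsto(F(z),F(\zeta z),\dots,F(\zeta^{p-1}z))$ maps the sphere equivariantly into $Q^p$ minus its diagonal. The cyclic shift acts freely there because $p$ is prime. The sphere is $(2\nu-2)$-connected, so Dold's theorem gives
$$p(N-1+k)\ge2\nu-1\ge\frac{kh-5}{2}.$$
Using $3\le p\le h/4$ and $p\le3\kappa$, we conclude that
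$$N\ge\frac{kh}{2p}-k\ge\frac{kh}{4p}\ge\frac{kd}{7200\,rc^2}.\qquad∎$$

### 4.4 Randomized algorithms

*Proof of Theorem 2.* We have shown that, on one of the two test families, every soft rule has order at least $N_0$. Apply Lemma 6(ii) with $N=\lceil N_0\rceil-1$. It gives an input at which a single run returns each accurate set with probability at most $1/N_0$.

Conditioned on any value of the $B$ shared bits, each accurate set has probability at most $2^B/N_0$, and the two runs are independent. So they agree on an accurate set with probability at most $2^B/N_0$. ∎

## 5 Our algorithm

The algorithm samples blocks of columns according to their leverage scores. It compares the scores with one of $M$ fixed vectors of thresholds. The main task is to show that $M$ can be proportional to the number of blocks, although the same thresholds must serve every matrix.

### 5.1 Blocks and thresholds

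Put $L=7+\lceil\log_4k\rceil$ and $q=C_1k(c^{-2}+\ln^2 2k)$. Choose the absolute constant $C_1$ so that
$$q\ge25600^2\,k/c^2\qquad\text{and}\qquad q\ge96\cdot2^{11}L^2k, \tag{2}$$
and let $C=2^{15}C_1$.

Partition $[d]$ into $D=\lceil d/b\rceil$ fixed blocks of size at most $b=\lfloor r/(256q)\rfloor\ge1$. Then $256q\le D\le1024\,qd/r$. Let $M$ be the power of two with $16D\le M<32D$. It satisfies the bound in Theorem 3. Fix a table $\xi\in[0,1]^{D\times M}$, and put $g=1/(8DM^2)$.

Write $V=V_k$. Let $V_i$ consist of the rows of $V$ in block $i$, and $E_i$ of the columns of $E$ in block $i$. The block scores $\ell_i=\|V_i\|_F^2$ sum to $k$.

**Algorithm: Table-Select**

1. Compute $\theta_i=2q(\ell_i/k+1/D)$. Let $p_i$ be the largest of $1,\frac12,\frac14,\dots$ that is at most $\theta_i$.
2. For $j\in[M]$, let $S_j$ be the union of the blocks with $\xi_{ij}\le\theta_i$.
3. Let $\Omega_j$ be the diagonal matrix equal to $w_{ij}=\mathbf 1[\xi_{ij}\le p_i]/p_i$ on block $i$.
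4. Return $S_j$ for the first $j$ that passes all four tests:
   - **Margin:** $|\xi_{ij}-\theta_i|\ge g/2$ for every $i$.
   - **Size:** $|S_j|\le r$.
   - **Residual:** $\|E\Omega_jV\|_F\le256\sqrt{k/q}\,\|E\|_F$.
   - **Conditioning:** $V^T\Omega_jV\succeq I_k/100$.

The set $S_j$ is defined from the unrounded $\theta_i$, so rounding introduces no ties. The rounded values satisfy
$$p_i\ge q/D,\qquad\sum_ip_i\le4q,\qquad \ell_i/p_i\le k/q\ \text{ whenever }p_i<1. \tag{3}$$

Call a vector with entries in $\{1,\frac12,\frac14,\dots\}$ a *profile* if it satisfies the first two conditions. Let $p_*$ be the smallest admissible entry. Every profile has $p_i=2^{a_i}p_*$ with integers $a_i\ge0$ and $\sum_i2^{a_i}\le4D$. So there are at most $\binom{4D}{D}\le2^{4D}$ profiles.

### 5.2 One table for all matrices

For a profile, define
$$G_{ij}(p_i)=\frac{\mathbf 1[\xi_{ij}\le p_i]-p_i}{\sqrt{p_i}}.$$
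Also define two measures on $[D]\times[M]$ by $\mu(i,j)=p_i$ and $\hat\mu(i,j)=\mathbf 1[\xi_{ij}\le p_i]$.

Put $\rho=4^{-L}$. For each *level* $t\in\{2^{-1},\dots,2^{-L}\}$, let $m_t=\lceil32t^{-2}\ln(2/\rho)\rceil$. Let $\mathcal Q_t$ be the set of averages of $m_t$ matrices of the form $2\mathbf s\mathbf s'^T$, where $\mathbf s\in\{\pm1\}^D$ and $\mathbf s'\in\{\pm1\}^M$.

**Lemma 8.** *A table of independent uniform entries has the following properties, for all profiles simultaneously, with probability at least $1/2$.*

*(T1) Any two entries in the same row differ by at least $g$.*

*(T2) At most $16qM$ pairs $(i,j)$ satisfy $\xi_{ij}\le2p_i$.*

*(T3) For every $\mathbf z\in\mathbb R^D$, we have $\frac1M\sum_j\big|\sum_iG_{ij}(p_i)z_i\big|\le12\|\mathbf z\|_2$.*

*(T4) For every level $t$ and every $Q\in\mathcal Q_t$, the set $T=\{(i,j):|Q_{ij}|\ge3t/2\}$ satisfies $\hat\mu(T)\ge\mu(T)/2-2Mm_t$.*

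*Proof.* By a union bound, (T1) fails with probability at most $DM^2g=1/8$.

For a fixed profile, the count in (T2) is a sum of independent indicators with mean at most $8qM$. It exceeds $16qM$ with probability at most $e^{8(e-1)qM-16qM}\le e^{-2qM}$. Summed over the profiles, this is below $0.01$.

For (T3), let $\Lambda$ be the supremum of the left side over profiles and unit vectors $\mathbf z$. For a fixed profile and unit vector, each term has expectation at most one. Let $\epsilon_j$ be independent random signs, and put $H_i(y)=M^{-1/2}\sum_j\epsilon_jG_{ij}(y)$. The columns of the table are independent, so the symmetrization and contraction inequalities [15] give
$$\mathbb E\Lambda\le1+\frac{2}{\sqrt M}\,\mathbb E\max_p\Big(\sum_iH_i(p_i)^2\Big)^{1/2}.$$
For $q/D\le y\le1$, we have $\mathbb EH_i(y)^4\le3+1/(My)\le4$. Apply the inequality $H^2\le2^a+2^{-a}H^4/4$ with $a=a_i$. This gives
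$$\mathbb E\max_p\sum_iH_i(p_i)^2\le4D+\sum_i\ \sum_{a\ge0:\,2^ap_*\le1}\frac{2^{-a}}4\,\mathbb EH_i(2^ap_*)^4\le6D.$$
Thus $\mathbb E\Lambda\le1+2\sqrt{6/16}<3$, and (T3) fails with probability at most $1/4$.

For a fixed profile and a fixed set $T$, independence gives $\mathbb Ee^{-\hat\mu(T)}\le e^{-\mu(T)/2}$. So the inequality in (T4) fails with probability at most $e^{-2Mm_t}$. At level $t$ there are at most $2^{4D+(D+M)m_t}\le2^{2Mm_t}$ pairs of a profile and a matrix $Q$. The total failure probability is at most $\sum_t(2/e)^{2Mm_t}<0.01$. ∎

From now on, fix a table with these four properties.

### 5.3 The conditioning test

A union bound over all $V$ would involve about $kd$ parameters, which is too many. We avoid it by using Grothendieck's inequality in the following form [18]. If $\mathbf a_i$ and $\mathbf u_j$ lie in a Euclidean unit ball, then the matrix $(\mathbf a_i^T\mathbf u_j)$ is a convex combination of matrices $2\mathbf s\mathbf s'^T$ with sign vectors $\mathbf s,\mathbf s'$.

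**Lemma 9.** *For every $X$, fewer than $M/16$ indices fail the conditioning test.*

*Proof.* First let $f_{ij}=\mathbf a_i^T\mathbf u_j$, for arbitrary vectors in the unit ball of $\mathbb R^k$. Fix a level $t$. Average $m_t$ independent samples from the convex combination representing $f$, obtaining $Q\in\mathcal Q_t$. By Hoeffding's inequality, each entry of $Q$ differs from that of $f$ by more than $t/2$ with probability at most $2e^{-m_tt^2/32}\le\rho$.

The total masses of $\mu$ and $\hat\mu$ are at most $4qM$ and $16qM$, by (3) and (T2). So, for some $Q$, the set $\mathcal B$ of entries with error greater than $t/2$ satisfies $\mu(\mathcal B)+\hat\mu(\mathcal B)\le20\rho qM$. The corresponding set $T$ in (T4) satisfies
$$\{|f|\ge2t\}\setminus\mathcal B\ \subseteq\ T\ \subseteq\ \{|f|\ge t\}\cup\mathcal B .$$
Therefore
$$\hat\mu\{|f|\ge t\}\ge\tfrac12\,\mu\{|f|\ge2t\}-2Mm_t-20\rho qM. \tag{4}$$

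For $|y|\le1$, sums over the levels satisfy
$$\sum_{t\le|y|}t^2\le\frac43y^2,\qquad\sum_{2t\le|y|}t^2\ge\frac{y^2}{16}-\frac\rho4 .$$
Also $\sum_tt^2\le1/3$, and $t^2m_t\le48L$ because $L\ge7$. Multiplying (4) by $t^2$ and summing over the levels yields
$$\frac43\int f^2\,d\hat\mu\ \ge\ \frac1{32}\int f^2\,d\mu-8\rho qM-96L^2M. \tag{5}$$

Now let $J$ be the set of indices that fail the test. For $j\in J$, let $\mathbf u_j$ be a unit eigenvector for the smallest eigenvalue of $V^T\Omega_jV$. For $j\notin J$, put $\mathbf u_j=0$.

When $p_i<1$, the matrix $\frac q{kp_i}V_i^TV_i$ is positive semidefinite with trace at most one, by (3). By the spectral theorem it equals $\mathbb E\,\mathbf a_i\mathbf a_i^T$ for a random vector $\mathbf a_i$ in the unit ball. When $p_i=1$, put $\mathbf a_i=0$.

Take expectations in (5) and multiply by $k/q$. Then add the blocks with $p_i=1$, for which $w_{ij}=1$. Since $\sum_i\|V_i\mathbf u_j\|_2^2=1$ for $j\in J$, we obtain
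$$\frac43\sum_{j\in J}\mathbf u_j^TV^T\Omega_jV\mathbf u_j\ \ge\ \frac{|J|}{32}-8\rho kM-\frac{96L^2kM}{q}\ \ge\ \frac{|J|}{32}-\frac M{1024}.$$
The last step uses $\rho k\le2^{-14}$ and (2). If $|J|\ge M/16$, then the smallest eigenvalues over $J$ have average at least $3/256>1/100$. This contradicts the definition of $J$. ∎

### 5.4 Proof of Theorem 3

We first show that each of the other three tests also rejects at most $M/16$ indices.

*Margin.* By (T1), each block causes at most one index to fail, and $D\le M/16$.

*Size.* If $\xi_{ij}\le\theta_i$, then $\xi_{ij}\le2p_i$. By (T2), at most $M/16$ indices select more than $256q$ blocks. The others select at most $256qb\le r$ columns.

*Residual.* Put $Z_i=E_iV_i/\sqrt{p_i}$ when $p_i<1$, and $Z_i=0$ otherwise. Since $\sum_iE_iV_i=EV=0$, we have $E\Omega_jV=\sum_iG_{ij}(p_i)Z_i$. By (3), $\sum_i\|Z_i\|_F^2\le(k/q)\|E\|_F^2$.

Apply (T3) to $z_i=\langle Z_i,\Gamma\rangle$, where $\Gamma$ is a standard Gaussian matrix, and take expectations. Since $\mathbb E|\langle Z,\Gamma\rangle|=\sqrt{2/\pi}\,\|Z\|_F$, this gives
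$$\frac1M\sum_j\|E\Omega_jV\|_F\le12\sqrt{\pi/2}\,\Big(\sum_i\|Z_i\|_F^2\Big)^{1/2}\le16\sqrt{k/q}\,\|E\|_F .$$
By Markov's inequality, at most $M/16$ indices fail.

Together with Lemma 9, this shows that at least $3M/4$ indices pass all four tests. Let $j$ be one of them.

*Accuracy.* The matrix
$$W=\Omega_jV(V^T\Omega_jV)^{-1}\Sigma_k^{-1}U_k^TY$$
has rank at most $k$. Its nonzero rows lie in $S_j$, because $p_i\le\theta_i$. We have $XW=U_kU_k^TY+EW$, and by (2),
$$\|EW\|_F\le256\sqrt{k/q}\,\|E\|_F\cdot\frac{100}{\sigma_k}\,\|Y\|_2\le c\,\Delta_k\|Y\|_2 .$$

*Stability.* The matrix $P-P'$ has rank at most $2k$, so $|\ell_i-\ell_i'|\le2k\|P-P'\|_2$. Suppose that $\|P-P'\|_2\le1/(256d^4)$. Using $256q\le D\le d$ and $M<32D$, we get
$$|\theta_i-\theta_i'|\le4q\|P-P'\|_2\le\frac1{2^{14}D^3}<\frac g2 .$$
Hence $S_j(X')=S_j(X)$ whenever $j$ passes the margin test for either matrix. This proves assertion 2.

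It also shows that, on every $X'$ sufficiently close to $X$, Table-Select returns one of $S_1(X),\dots,S_M(X)$. So its list size is at most $M$. Each index can be tested in time $O(ndk)$. ∎

### 5.5 Proof of Proposition 5

For $|S|=k$, let $V_S$ consist of the rows of $V$ in $S$. Consider the open subset of the Grassmannian on which $|\det V_S|$ exceeds half of the largest absolute $k\times k$ minor of $V$. We use the standard maximum-volume argument [11]. By Cramer's rule, the entries of $VV_S^{-1}$ have absolute value at most $2$ on this set, so $\|V_S^{-1}\|_2\le2\sqrt{kd}$. Placing $V_S^{-T}\Sigma_k^{-1}U_k^TY$ in the rows $S$ of $W$ shows that $S$ is $2\sqrt{kd}$-accurate.

These open sets cover a compact manifold of dimension $k(d-k)$. By the definition of covering dimension, they have closed subsets that still cover it, with no point in more than $k(d-k)+1$ of them. Return the first $S$ whose closed set contains $P$. Every set in the list at an input has a closed set containing that input's projector, so the list size is at most $k(d-k)+1$. ∎

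## 6 Discussion

Boutsidis, Drineas and Magdon-Ismail suggested that using the targets, or breaking ties more carefully, could improve their algorithms. Our results give a limit on every such improvement. For $r\le d/50$, a rule with list size $N$ must have $c^2=\Omega(kd/(rN))$. In the tight range of Corollary 4, a rule that ignores the targets already attains this trade-off up to constants.

Three questions remain open. First, for constant $c$ our bounds differ by a factor of order $\ln^2 2k$. Second, Theorem 3 does not cover $r=O(k)$ for large $k$, which is the regime of the deterministic algorithm of [3]. There we prove a lower bound $\Omega(d)$ when $r\le d/50$, but have no matching rule. Third, our table is obtained by the probabilistic method, and we do not give an explicit one. We have not optimized the constants, and those in Theorem 3 are too large for the bound to be of direct practical use.
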